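# Minimax Dynamic Regret of Any-Batch Online Optimization over a Heterogeneous Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In any-batch distributed online optimization, the nodes of a time-varying network process unequal numbers of i.i.d. samples, and their decisions are compared with the minimizer of each round's cost. For $N$ samples per round and minimizers of expected path length $\bar A_T$, Eshraghi and Liang (2020) bounded the expected dynamic regret of Distributed Any-Batch Mirror Descent (DABMD) by $N\sqrt{T(1+\bar A_T)}$ times factors for the network and the batch sizes. We show that, in Euclidean space, the same algorithm achieves $O(N\sqrt T+\sqrt N\,\bar A_T)$, provided that ties between minimizers are broken without using future samples. The bound has no network factor, and the step size does not depend on $\bar A_T$. We also find the optimal coefficient of $\bar A_T$ in every norm. Finally, we give a relay version of DABMD and matching lower bounds. Together they determine the dimension-free Euclidean minimax regret, up to absolute constants, for every sequence of graphs, every array of batch sizes, and every path-length budget.

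## 1. Introduction

The machines in a computing network rarely run at the same speed. If each must process a fixed number of samples per round, the slowest one sets the pace. Any-batch methods fix the duration of a round instead, and let each node process as many samples as it can (Ferdinand et al., 2019).

Eshraghi and Liang (2020) combined this idea with distributed mirror descent. In their model, samples are drawn independently from a fixed unknown distribution, and the cost of a round is the sum of the convex losses of its samples. Performance is measured by the dynamic regret against the per-round minimizers. With equal batches, $N$ samples per round in total, and unit problem constants, their main theorem gives

$$O\Big(N\sqrt{\chi\,T(1+\bar A_T)}\Big). \tag{1}$$

Here $\bar A_T$ is the expected path length of the minimizers, $\chi\ge1$ measures how slowly the network mixes, and the step size is tuned to $\bar A_T$. Apart from $\chi$, this is the optimal centralized rate for adversarial costs and arbitrary comparators (Zhang et al., 2018).

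In this model, however, the minimizers move only because of sampling noise. The distribution to be learned stays fixed, while the comparator gains an advantage by fitting each round's samples. The difficulty is to bound that advantage by the distance the comparator travels, with no smoothness or curvature assumption.

**Contributions.** We prove that, in the Euclidean case, (1) can be replaced by

$$O\big(N\sqrt T+\sqrt N\,\bar A_T\big) \tag{2}$$

for the unchanged algorithm, whenever the minimizers are unique or are selected without looking ahead. The main tool is a dimension-free inequality for empirical minimization (Lemma 1). The full result covers random batch sizes and arbitrary norms (Theorem 2). We then replace consensus averaging by a relay rule, which exploits the fast nodes (Theorem 5). A lower bound shows that this rule is minimax optimal in high dimension for every pattern of speeds and links (Theorem 7 and Corollary 8). We also show that the coefficient of $\bar A_T$ is optimal in every norm. If ties may be broken in hindsight, the second term of (2) becomes $\sqrt{NT\bar A_T}$, and this too is tight (Theorem 9).

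All our upper bounds use the model's i.i.d. assumption. We make no claim for adversarially chosen samples.

## 2. Related Works

Our results draw on distributed stochastic optimization and on the analysis of dynamic regret. We discuss the two in turn.

### 2.1. Distributed Computation

The static regret of distributed minibatch methods on i.i.d. data is studied by Dekel et al. (2012) and, with variable batches, by Ferdinand et al. (2019). Tyurin and Richtárik (2024) study the time needed to reach a target accuracy with heterogeneous workers and links.

For nonsmooth costs in high dimension, the length of the longest chain of dependent queries limits accuracy. This idea goes back to Nemirovski (1994). Woodworth et al. (2018) prove such a bound for general dependency graphs, and they observe that stochastic gradient descent along a single chain is optimal under intermittent communication. Our relay rule and one of our lower bounds build on these ideas. Their results concern one final output, whereas regret charges decisions made at many different depths.

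The optimistic bias of an empirical optimal value is a classical subject in stochastic programming. Mak et al. (1999) show that the bias per sample decreases with the sample size. Guigues et al. (2017) obtain dimension-free bounds in terms of the size of the feasible set, by linearizing at a population minimizer. We use both ideas. Lemma 1 replaces the size of the feasible set by the mean displacement of the empirical minimizer. For that step we use isoperimetry in product spaces (Talagrand, 1993; Bobkov, 1997; Bobkov & Götze, 1999).

### 2.2. Online Optimization

Path-length bounds originate with Zinkevich (2003), and Zhang et al. (2018) attain the optimal order $\sqrt{T(1+A_T)}$ without knowing the path length $A_T$. Shahrampour and Jadbabaie (2018) obtain this order for distributed mirror descent with a tuned step size. Zhao et al. (2019) separate the stochastic and adversarial parts of the gradients, but their bound still multiplies the horizon by the path length. For static regret, nearly optimal network factors are given by Wan et al. (2024). Chen et al. (2023) give variance-dependent dynamic bounds for stochastic costs. They require the comparators to be independent of the sampled costs, which excludes the per-round minimizers.

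Bounds linear in the path length are known under stronger assumptions. Yang et al. (2016) need either full access to each cost, or smooth costs whose gradients vanish at a minimizer. Eshraghi and Liang (2021) treat networks with smooth and strongly convex costs. In our normalization, the full-information bound is $O(N(1+\bar A_T))$. Bound (2) uses only local subgradients and has a path-length coefficient smaller by $\sqrt N$. It has an additional term growing as $\sqrt T$, which Theorem 7 shows to be unavoidable with subgradient access.

## 3. Network Model and Problem Formulation

### 3.1. Heterogeneous Time-Varying Computing Network

There are $n$ nodes. In round $t$ they communicate over an undirected graph $\mathcal G_t$, which carries a doubly stochastic weight matrix $P^t$. Let $\mathcal N_{i,t}$ consist of node $i$ and its neighbors in $\mathcal G_t$. We assume neither connectivity nor a lower bound on the positive weights.

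Node $i$ processes $b_{i,t}\in\{1,\dots,b_{\max}\}$ samples in round $t$, and $N_t=\sum_i b_{i,t}$. The graphs, weights and batch sizes form the *schedule*, which may be random. Since it describes the machines and links, we take it to be independent of the samples.

For comparison with earlier work, $b_{\min}$ denotes a deterministic lower bound on the batch sizes. We also write $b_{\rm avg}=\frac1n\sum_i\mathbb E b_{i,t}$ and $V_b=\frac1n\sum_i\mathbb E b_{i,t}^2$. Statements that use these two symbols assume that they do not depend on $t$.

### 3.2. Distributed Online Optimization

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, with diameter $D>0$ in a norm $\|\cdot\|$. The loss $f(x,\omega)$ is convex and $L$-Lipschitz in $x$, and integrable in $\omega$. Processing a sample means querying its loss at one point of $\mathcal X$. The query returns the value and a subgradient $\nabla f$ with $\|\nabla f\|_*\le L$.

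The samples $\omega_{i,t}^s$ are i.i.d. Put $F(x)=\mathbb E f(x,\omega)$ and $F^*=\min_{\mathcal X}F$. The global cost of round $t$ is

$$f_t(x)=\sum_{i=1}^n\sum_{s=1}^{b_{i,t}}f(x,\omega^s_{i,t}). \tag{3}$$

In each round, node $i$ submits a decision $x_{i,t}\in\mathcal X$, exchanges one message with each neighbor, and then processes its batch. For minimizers $x_t^*$ of $f_t$ over $\mathcal X$, the dynamic regret and expected path length are

$$\mathrm{Reg}^d_T=\frac1n\sum_{i=1}^n\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big),\qquad \bar A_T=\sum_{t=2}^T\mathbb E\|x_t^*-x_{t-1}^*\|. \tag{4}$$

The regret does not depend on which minimizers are selected, but the path length does.

**Definition 1:** The minimizers are *causal* if each $x_t^*$ is a function of the schedule and the samples of rounds $1,\dots,t$.

This holds whenever the minimizers are unique, and under any fixed tie-breaking rule.

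For $k$ independent samples, let $\hat f_k=\sum_{s=1}^kf(\cdot,\omega_s)$ and $\Delta_k=kF^*-\mathbb E\min_{\mathcal X}\hat f_k\ge0$. Given the schedule, $x_{i,t}$ is independent of the samples of round $t$. Every algorithm therefore satisfies

$$\mathbb E[\mathrm{Reg}_T^d]=\underbrace{\frac1n\sum_{i,t}\mathbb E\big[N_t(F(x_{i,t})-F^*)\big]}_{\mathrm{Opt}_T}+\underbrace{\sum_t\mathbb E\Delta_{N_t}}_{\mathrm{Gap}_T}. \tag{5}$$

Both terms are nonnegative, and the second does not depend on the algorithm. The next two definitions describe its worst-case size.

**Definition 2:** For independent uniform signs $\varepsilon_s$, let

$$\tau_k=\max_{\|g_1\|_*,\dots,\|g_k\|_*\le1}\Big(\mathbb E\Big\|\sum_{s=1}^k\varepsilon_sg_s\Big\|_*^2\Big)^{1/2}.$$

In every norm, $\sqrt k\le\tau_k\le k$. The Euclidean norm has $\tau_k=\sqrt k$, and the $\ell_1$ norm has $\tau_k=O(\sqrt{k\log 2d})$.

**Definition 3:** For $A\ge0$, let $h_A$ be the smallest $h\ge0$ with $\sum_t\mathbb E\min\{hN_t/\tau_{N_t},D\}=\min\{A,DT\}$. Set

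$$\Psi(A)=\sum_{t=1}^T\mathbb E\min\{h_AN_t,\;D\tau_{N_t}\},\qquad \Lambda=\frac{\sum_t\mathbb EN_t}{\sum_t\mathbb E[N_t/\tau_{N_t}]}. \tag{6}$$

If $N_t=N$ in every round, then $\Lambda=\tau_N$ and $\Psi(A)=\tau_N\min\{A,DT\}$.

The algorithms use a differentiable, $\sigma$-strongly convex regularizer $r$, with Bregman divergence $D_r(x,y)=r(x)-r(y)-\langle\nabla r(y),x-y\rangle$. We assume $R^2=\sup_{x,y\in\mathcal X}D_r(x,y)<\infty$. Eshraghi and Liang (2020) impose two further conditions, which we use only where stated:

- **(C1)** $D_r(x,\cdot)$ is convex for every $x$.
- **(C2)** $|D_r(x,z)-D_r(y,z)|\le M\|x-y\|$ for all $x,y,z\in\mathcal X$.

In the Euclidean case we take $r=\frac12\|\cdot\|^2$. Both conditions then hold, with $\sigma=1$, $R=D/\sqrt2$ and $M=D$. The standard facts used in the proofs are listed in App. A.

## 4. Distributed Any-Batch Mirror Descent

We first recall the algorithm of Eshraghi and Liang (2020), and then bound its expected dynamic regret.

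### 4.1. Algorithm Description

Starting from fixed points $x_{i,1}\in\mathcal X$, each node performs three steps per round.

**Consensus Averaging:** It forms $y_{i,t}=\sum_jP^t_{ij}x_{j,t}$.

**Any-Batch Computation:** It computes $g_{i,t}=b_{i,t}^{-1}\sum_{s=1}^{b_{i,t}}\nabla f(y_{i,t},\omega_{i,t}^s)$.

**Local Decision Update:** With a deterministic step size $\alpha_t>0$, it sets

$$x_{i,t+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\langle g_{i,t},x\rangle+\frac1{\alpha_t}D_r(x,y_{i,t})\Big\}. \tag{7}$$

### 4.2. Theoretical Results

Our first result concerns a single round. It limits what an empirical minimizer can gain from its samples if it stays close, on average, to a fixed point.

**Lemma 1** *For every $k\ge1$ and every deterministic $c\in\mathcal X$,*

$$\Delta_k\le22\,L\,\tau_k\;\mathbb E\,\mathrm{dist}\Big(c,\operatorname*{argmin}_{\mathcal X}\hat f_k\Big).$$

The proof is in App. C.

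**Remark 1.** Lipschitz continuity alone gives this inequality with $k$ in place of $22\tau_k$. The point $c$ need not be near a minimizer of $F$, so we can take it to be the previous round's minimizer. Only the first moment of the distance appears, which is what the path length controls.

**Theorem 2** *Assume (C1), and run DABMD with non-increasing step sizes. Let $\bar N$ be a constant that bounds, for every $t$, the conditional mean of $N_t$ given the schedule of earlier rounds. Then*

$$\mathbb E[\mathrm{Reg}_T^d]\le\bar N\Big(LD+\frac{R^2}{\alpha_T}+\frac{2L^2}\sigma\sum_{t=1}^T\alpha_t\Big)+\mathrm{Gap}_T. \tag{8}$$

*The last term satisfies the following bounds, neither of which needs (C1).*

*(a) For causal minimizers,*

$$\mathrm{Gap}_T\le22L\,\Psi(\bar A_T+D)\le22L\Lambda\,(\bar A_T+D). \tag{9}$$

*(b) For arbitrarily selected minimizers, under (C2),*

$$\mathrm{Gap}_T\le L\sqrt{8\bar NT(R^2+M\bar A_T)/\sigma}. \tag{10}$$

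The proof is in App. D. One can take $\bar N=nb_{\rm avg}$ if the schedule is independent across rounds, and $\bar N=nb_{\max}$ in any case.

**Corollary 3** *In the setting of Theorem 2(a), the step size $\alpha=\frac RL\sqrt{\sigma/(2T)}$ gives*

$$\mathbb E[\mathrm{Reg}_T^d]\le5\bar NLR\sqrt{T/\sigma}+22L\Lambda(\bar A_T+D).$$

*In every norm, $\Lambda\le nb_{\rm avg}$. If $\tau_k^2\le\kappa k$ for all $k$, then also $\Lambda\le\sqrt{\kappa\,nV_b/b_{\rm avg}}$.*

The regret bound follows from (8), (9) and $D\le R\sqrt{2/\sigma}$. The bounds on $\Lambda$ are proved in Lemma 11.

**Remark 2.** With its best fixed step size, Theorem 2 of Eshraghi and Liang (2020) has order

$$nL\sqrt{\frac T\sigma\,(R^2+M\bar A_T)\,b_{\max}\Big(\chi b_{\rm avg}+\frac{V_b}{b_{\min}}\Big)}, \tag{11}$$

where $\chi=n\gamma/(1-\Gamma)$ in their notation. Strong convexity and (C2) give $M\ge\sigma D/2$. Since $\bar A_T\le DT$, we have $\bar A_T\le\sqrt{2MT\bar A_T/\sigma}$. Thus, for $\bar N=nb_{\rm avg}$, Corollary 3 is never worse than (11) by more than an absolute constant. The same holds if (10) is used in place of (9).

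For $\bar A_T\ge1$, bound (2) improves on (1) by a factor of order $\sqrt\chi\,\min\{\sqrt{\bar A_T},\sqrt{NT/\bar A_T}\}$. If $N\le T$, this factor reaches $\sqrt\chi\,(NT)^{1/4}$.

**Remark 3.** For a fixed distribution, constant $N_t=N$ and a fixed tie-breaking rule, $\bar A_T=a(T-1)$ for some $a\in[0,D]$. By (5) and (8), the regret per round of DABMD tends to $\Delta_N$, and no algorithm can do better. With $L=D=1$ in Euclidean space, our bound on this limit is $O(\sqrt N\,a)$, while (1) gives $O(N\sqrt{\chi a})$.

**Remark 4.** Powers of a doubly stochastic matrix are doubly stochastic. Theorem 2 therefore also covers DABMD with multiple consensus iterations.

## 5. Multiple Local Iterations

DABMD evaluates a whole batch at one point. We now let node $i$ split its batch into at most $q_{i,t}$ successive stages, where $1\le q_{i,t}\le b_{i,t}$ is part of the schedule. The query points of a stage may depend on the answers from earlier stages. DABMD has $q_{i,t}=1$, while $q_{i,t}=b_{i,t}$ allows an update after every sample.

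In *Relay DABMD*, each node stores a counter $m$, an iterate $z$ and a running average $\bar z$. All nodes start from $(1,x_0,x_0)$ for a fixed $x_0\in\mathcal X$. In round $t$, node $i$ submits $\bar z$ and then copies the state with the largest counter in $\mathcal N_{i,t}$. It extends that state by $q_{i,t}$ mirror descent steps, each on a fresh sample, with step size $\alpha_m$ indexed by the counter. Each message holds two vectors and an integer. Pseudocode is given in App. B.

The number of steps behind the decision $x_{i,t}$ is the *depth* $W_{i,t}$, given by

$$W_{i,1}=0,\qquad W_{i,t+1}=q_{i,t}+\max_{j\in\mathcal N_{i,t}}W_{j,t}. \tag{12}$$

The total weight that the regret puts on decisions of depth $m-1$ is

$$\mu_m=\frac1n\sum_{i=1}^n\sum_{t=1}^T\mathbb E\big[N_t\mathbf 1\{W_{i,t}=m-1\}\big].$$

Let $K$ be the largest $m$ with $\mu_m>0$, and define

$$\lambda_k=\sum_{m=k}^K\frac{\mu_m}m,\qquad Q=\Big(\sum_{k=1}^K\lambda_k^2\Big)^{1/2}=\Big(\sum_{m,m'}\frac{\mu_m\mu_{m'}}{\max\{m,m'\}}\Big)^{1/2}. \tag{13}$$

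**Lemma 4** *Let $z_1=x_0,z_2,\dots$ be stochastic mirror descent on a single machine, with one fresh sample per step and step sizes $\alpha_k$. Relay DABMD satisfies*

$$\mathrm{Opt}_T\le\sum_{m=1}^K\frac{\mu_m}m\sum_{k=1}^m\big(\mathbb EF(z_k)-F^*\big)=\sum_{k=1}^K\lambda_k\big(\mathbb EF(z_k)-F^*\big).$$

The proof is in App. E. The next theorem needs neither (C1) nor (C2), and allows any dependence between the rounds of the schedule.

**Theorem 5** *Suppose that the minimizers are causal.*

*(a) With $\alpha_k=\sqrt{2\sigma}\,R\lambda_k/(LQ)$ for $k\le K$, Relay DABMD satisfies*

$$\mathbb E[\mathrm{Reg}_T^d]\le\sqrt{2/\sigma}\,LR\,Q+22L\,\Psi(\bar A_T+D).$$

*(b) With $\alpha_k=R\sqrt\sigma/(L\sqrt k)$, the same bound holds with first term $2LRQ'/\sqrt\sigma$, where $Q'=\sum_m\mu_m/\sqrt m$. Moreover, $Q\le Q'\le Q\sqrt{1+\ln K}$.*

The proof is in App. F. The step sizes in (a) use the law of the schedule. Those in (b) use neither the schedule nor $T$. Neither choice uses $\bar A_T$.

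**Corollary 6** *In the setting of Theorem 5(b), with $q_{i,t}=b_{i,t}$,*

$$\mathbb E[\mathrm{Reg}_T^d]\le\frac{2LR}{\sqrt\sigma}\,nb_{\rm avg}\Big(1+2\sqrt{T/b_{\min}}\Big)+22L\Lambda(\bar A_T+D).$$

*Suppose that one node always processes at least $b^\star$ samples and is linked to each other node at least once in every $B$ consecutive rounds. Then $1+2\sqrt{T/b_{\min}}$ can be replaced by $B+1+2\sqrt{T/b^\star}$.*

Indeed, $Q'=\frac1n\sum_{i,t}\mathbb E[N_t(1+W_{i,t})^{-1/2}]$. Recursion (12) gives $W_{i,t}\ge(t-1)b_{\min}$ in the first case and $W_{i,t}\ge(t-B-1)_+\,b^\star$ in the second. Summing over $t$ proves both claims.

**Remark 5.** The second case covers the connectivity condition of Eshraghi and Liang (2020). The interval $B$ enters only additively, and the fast node sets the coefficient of $\sqrt T$.

## 6. Lower Bounds

The lower bounds apply to all randomized algorithms that follow the order of events in Section 3 and the stage limits $q_{i,t}$. The algorithms may know the schedule in advance, share random bits, and send messages of any size.

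### 6.1. Arbitrary Schedules

**Theorem 7** *Fix the law of the schedule and a budget $A\ge0$. Let $\mathcal X$ be a Euclidean ball of diameter $D$ in sufficiently high dimension. For every algorithm, there is a convex $L$-Lipschitz instance with unique minimizers and $\bar A_T\le A$ on which*

$$\mathbb E[\mathrm{Reg}_T^d]\ge\frac L{16}\max\{DQ,\ \Psi(A)\}.$$

The proof is in App. G. Let $\mathcal R^*(A)$ be the minimax expected regret on this ball, over instances with causal minimizers and $\bar A_T\le A$.

**Corollary 8** *For every deterministic schedule and $A\ge0$, and for every random schedule and $A\ge D$,*

$$\frac L{32}\big(DQ+\Psi(A)\big)\le\mathcal R^*(A)\le45L\big(DQ+\Psi(A)\big).$$

This is also proved in App. G.

**Remark 6.** Suppose that $N_t=N$ and $q_{i,t}=q$ throughout. By (13), $Q\ge\mu_1=N$ and $Q\ge NT/\sqrt{K}\ge N\sqrt{T/q}$. Also $Q\le Q'\le N(1+2\sqrt{T/q})$. Hence, for a deterministic schedule of this form,

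$$\mathcal R^*(A)=\Theta\Big(LDN\big(1+\sqrt{T/q}\big)+L\sqrt N\min\{A,DT\}\Big).$$

For $q=1$ this matches Corollary 3. The original DABMD is then minimax optimal on every sequence of graphs.

### 6.2. General Norms and Ties

The next bounds concern $\mathrm{Gap}_T$. By (5), they apply even to an algorithm that knows the distribution.

**Theorem 9** *Suppose that $N_t=N$ in every round, and let $\mathcal X$ be a ball of diameter $D$.*

*(a) For every norm, every dimension and every $A\in[0,DT]$, there is an instance on which all selections of minimizers have $\bar A_T\le A$, and*

$$\mathrm{Gap}_T\ge L\tau_NA/24.$$

*(b) Let the norm be Euclidean, let $d\ge N^2T^3$, and let $A=DT/k$ for a divisor $k$ of $T$. There are an instance and a selection of minimizers, made in hindsight, with $\bar A_T\le A$ and*

$$\mathrm{Gap}_T\ge\tfrac14L\sqrt{NTDA}.$$

The proof is in App. H. Part (a) shows that the coefficient $\tau_N$ in (9) is optimal in every norm. Part (b) matches (10) and shows that causality cannot be removed from (9).

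## 7. Conclusion

In the any-batch model with i.i.d. samples and causal minimizers, the horizon and the path length contribute additively to the dynamic regret. The path-length term depends on the schedule only through the total batch sizes. The other term depends on how many successive updates the network can place behind each decision. In high-dimensional Euclidean space, we have determined both terms up to absolute constants for every schedule. We have not determined the optimal size of the second of these terms in fixed dimension or in general norms.

## A. Additional Preliminaries

**Mirror steps.** Let $z^+$ minimize $\langle g,x\rangle+D_r(x,z)/\alpha$ over $\mathcal X$. First-order optimality and the three-point identity give, for all $u\in\mathcal X$ (Beck & Teboulle, 2003),

$$\alpha\langle g,z^+-u\rangle\le D_r(u,z)-D_r(u,z^+)-\frac\sigma2\|z^+-z\|^2, \tag{14}$$

$$\alpha\langle g,z-u\rangle\le D_r(u,z)-D_r(u,z^+)+\frac{\alpha^2}{2\sigma}\|g\|_*^2. \tag{15}$$

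For $\phi_k\in[0,R^2]$ and non-increasing $\alpha_k>0$, summation by parts gives

$$\sum_{k=1}^m\frac{\phi_k-\phi_{k+1}}{\alpha_k}\le\frac{R^2}{\alpha_m}. \tag{16}$$

**Subgradients of an expectation.** Each loss extends to a convex $L$-Lipschitz function on $\mathbb R^d$, namely $x\mapsto\min_{y\in\mathcal X}\{f(y,\omega)+L\|x-y\|\}$. For finite, integrable convex losses on $\mathbb R^d$, every subgradient of the expectation is the expectation of a measurable selection of subgradients (Bertsekas, 1973). Hence, if $\theta$ minimizes $F$ over a compact convex set $\mathcal B\subseteq\mathcal X$, there is a measurable $g(\omega)\in\partial f(\theta,\omega)$ with

$$\|g(\omega)\|_*\le L,\qquad\langle\mathbb Eg,x-\theta\rangle\ge0\quad\text{for all }x\in\mathcal B. \tag{17}$$

**Two classical inequalities.** Hardy's inequality states that $\sum_m(\frac1m\sum_{k\le m}a_k)^2\le4\sum_ka_k^2$ for nonnegative $a_k$ (Hardy et al., 1934). The Khinchin–Kahane inequality states that $(\mathbb E\|\sum_s\varepsilon_sg_s\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_s\varepsilon_sg_s\|$ in every normed space (Latała & Oleszkiewicz, 1994).

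## B. Pseudocode of Relay DABMD

**Algorithm 1** Relay DABMD at node $i$

1. Initialize $(m,z,\bar z)\leftarrow(1,x_0,x_0)$.
2. For $t=1,\dots,T$:
   - Submit $x_{i,t}=\bar z$ and send $(m,z,\bar z)$ to all neighbors.
   - Adopt the state with the largest counter in $\mathcal N_{i,t}$, breaking ties by node index.
   - For $s=1,\dots,q_{i,t}$, perform in order:
     - $z\leftarrow\operatorname*{argmin}_{x\in\mathcal X}\{\langle\nabla f(z,\omega_{i,t}^s),x\rangle+D_r(x,z)/\alpha_m\}$;
     - $\bar z\leftarrow(m\bar z+z)/(m+1)$;
     - $m\leftarrow m+1$.

Step sizes with index above $K$ almost surely affect no submitted decision, and may be chosen arbitrarily.

## C. Proof of Lemma 1

We first bound the gain of the empirical minimizer when it lies near $c$. An isoperimetric inequality then extends this bound to the full expectation.

### C.1. Key Lemma

The following lemma is a consequence of the one-sided inequalities of Talagrand (1993) and Bobkov and Götze (1999). We give a full proof, using the induction of Bobkov (1997).

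**Lemma 10** *Let $Z$ be a bounded measurable function of i.i.d. variables $\boldsymbol\omega=(\omega_1,\dots,\omega_k)$. Suppose that changing any one coordinate of $\boldsymbol\omega$ lowers $Z$ by at most $\ell(\boldsymbol\omega)$, where $\ell\ge0$ is measurable. If $Z'$ is an independent copy of $Z$, then*

$$\mathbb E(Z'-Z)_+\le\sqrt k\;\mathbb E\ell.$$

*Proof.* Let $J(p)=p(1-p)$. For a measurable function $\varphi$ with values in $[0,1]$, define

$$\partial_s\varphi(\boldsymbol\omega)=\Big(\mathbb E_{\omega'}\big(\varphi(\boldsymbol\omega)-\varphi(\boldsymbol\omega^{(s)})\big)_+^2\Big)^{1/2},$$

where $\boldsymbol\omega^{(s)}$ has an independent sample $\omega'$ in coordinate $s$. We claim that

$$J(\mathbb E\varphi)\le\mathbb E\Big(J(\varphi)^2+\sum_{s=1}^k(\partial_s\varphi)^2\Big)^{1/2}. \tag{18}$$

For $k=1$, put $v=(\partial_1\varphi)^2$. Then $\mathbb Ev=\operatorname{Var}\varphi=J(\mathbb E\varphi)-\mathbb EJ(\varphi)$. Also $v\le\varphi^2$, so $2J(\varphi)+v\le2\varphi-\varphi^2\le1$. Hence $(J(\varphi)+v)^2\le J(\varphi)^2+v$. Taking square roots and expectations gives (18).

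For $k>1$, let $\mathbb E_{<k}$ integrate the first $k-1$ coordinates. Put $\bar\varphi=\mathbb E_{<k}\varphi$ and $U=(J(\varphi)^2+\sum_{s<k}(\partial_s\varphi)^2)^{1/2}$. The induction hypothesis gives $\mathbb E_{<k}U\ge J(\bar\varphi)$. Convexity of $w\mapsto\|w_+\|_{L^2}$ gives $\mathbb E_{<k}\partial_k\varphi\ge\partial_k\bar\varphi$. By convexity of the Euclidean norm on $\mathbb R^2$,

$$\mathbb E_{<k}\sqrt{U^2+(\partial_k\varphi)^2}\ge\sqrt{J(\bar\varphi)^2+(\partial_k\bar\varphi)^2}.$$

Integrating over $\omega_k$ and applying the case $k=1$ to $\bar\varphi$ proves (18).

Now take $\varphi=\mathbf 1\{Z>z\}$. Then $J(\varphi)=0$, and the hypothesis gives $\partial_s\varphi\le\mathbf 1\{Z-\ell\le z<Z\}$ for each $s$. Thus

$$\mathbb P(Z'>z)\,\mathbb P(Z\le z)\le\sqrt k\;\mathbb P(Z-\ell\le z<Z).$$

Integrating over $z\in\mathbb R$ completes the proof. □

### C.2. Proof of the Lemma

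Write $\hat f=\hat f_k$, and let $u$ be a minimizer of $\hat f$ nearest to $c$. Put

$$\rho=\|u-c\|,\qquad a=\mathbb E\rho,\qquad Z=\hat f(c)-\min_{\mathcal X}\hat f,\qquad z_0=k(F(c)-F^*).$$

Then $0\le Z\le kLD$ and $\Delta_k=\mathbb EZ-z_0$. If $a=0$, then $Z=0$ almost surely and the claim holds. Assume $a>0$.

*Step 1: fluctuations of $Z$.* Replace one sample, and call the new sum $\tilde f$. Every sample satisfies $|f(c,\omega)-f(u,\omega)|\le L\rho$, so

$$\tilde f(c)-\min_{\mathcal X}\tilde f\ge\tilde f(c)-\tilde f(u)\ge Z-2L\rho.$$

Lemma 10 with $\ell=2L\rho$ gives

$$\mathbb E(Z'-Z)_+\le2La\sqrt k. \tag{19}$$

*Step 2: localization.* Let $\mathcal H$ be the event $\rho\le2a$. By Markov's inequality, $\mathbb P(\mathcal H)\ge1/2$. Let $\theta$ minimize $F$ over $\mathcal B=\{x\in\mathcal X:\|x-c\|\le2a\}$, and take $g$ from (17). Define

$$\xi=\sum_{s=1}^k\big(g(\omega_s)-\mathbb Eg\big),\qquad\zeta=\hat f(c)-\hat f(\theta)-k\big(F(c)-F(\theta)\big).$$

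On $\mathcal H$ we have $u\in\mathcal B$. Convexity and (17) then give

$$\hat f(u)\ge\hat f(\theta)+\langle\xi,u-\theta\rangle\ge\hat f(\theta)-4a\|\xi\|_*.$$

Since $F(\theta)\ge F^*$, it follows that $Z-z_0\le\zeta+4a\|\xi\|_*$ on $\mathcal H$.

The variable $\zeta$ is a sum of $k$ independent centered terms, each of variance at most $(2La)^2$. Hence $\mathbb E\zeta_+=\frac12\mathbb E|\zeta|\le La\sqrt k$. Symmetrization gives $\mathbb E\|\xi\|_*\le2\,\mathbb E\|\sum_s\varepsilon_sg(\omega_s)\|_*\le2L\tau_k$. Therefore

$$\mathbb E\big[(Z-z_0)\mathbf 1_{\mathcal H}\big]\le La\sqrt k+8La\tau_k. \tag{20}$$

*Step 3: combination.* The copy $Z'$ is independent of $\mathcal H$. By (19), (20) and $\sqrt k\le\tau_k$,

$$\mathbb P(\mathcal H)\,\Delta_k=\mathbb E\big[(Z'-z_0)\mathbf 1_{\mathcal H}\big]\le\mathbb E(Z'-Z)_++\mathbb E\big[(Z-z_0)\mathbf 1_{\mathcal H}\big]\le11La\tau_k.$$

Dividing by $\mathbb P(\mathcal H)\ge1/2$ proves the lemma. □

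## D. Proof of Theorem 2

### D.1. Key Lemma

The next lemma combines rounds of different sizes. For $1\le k\le nb_{\max}$, put

$$\nu_k=\sum_{t=1}^T\mathbb P(N_t=k),\qquad w_k=\nu_kk/\tau_k.$$

Call a sequence $(\psi_k)$ *$A$-admissible* if it is non-increasing, $0\le\psi_k\le D\tau_k/k$ for all $k$, and $\sum_kw_k\psi_k\le A$.

**Lemma 11** *The maximum of $\sum_k\nu_kk\psi_k$ over $A$-admissible sequences is $\Psi(A)$. The function $\Psi$ is non-decreasing, with $\Psi(2A)\le2\Psi(A)$ and $\Psi(A)\le\Lambda A$. The bounds on $\Lambda$ in Corollary 3 hold.*

*Proof.* Appending a zero vector shows that $\tau_k$ is non-decreasing. The identity

$$\sum_{s=1}^{k+1}a_s=\frac1k\sum_{j=1}^{k+1}\sum_{s\ne j}a_s \tag{21}$$

and the triangle inequality show that $\tau_k/k$ is non-increasing. Thus $\psi_k^\circ=\min\{h_A,D\tau_k/k\}$ is admissible. By Definition 3,

$$\sum_kw_k\psi_k^\circ=\min\{A,DT\},\qquad\sum_kw_k\tau_k\psi_k^\circ=\Psi(A).$$

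Let $\psi$ be any admissible sequence. Since $\sum_k\nu_k=T$, we have $\sum_kw_k\psi_k\le\min\{A,DT\}$. If $\psi_k\le\psi_k^\circ$ for all $k$, its value is at most $\Psi(A)$.

Otherwise, let $j$ be the largest index with $\psi_j>\psi_j^\circ$. Since $\psi_j\le D\tau_j/j$, we must have $\psi_j>h_A$. Hence $\psi_k>h_A\ge\psi_k^\circ$ for all $k\le j$. It follows that $(\tau_k-\tau_j)(\psi_k-\psi_k^\circ)\le0$ for every $k$, so

$$\sum_kw_k\tau_k(\psi_k-\psi_k^\circ)\le\tau_j\sum_kw_k(\psi_k-\psi_k^\circ)\le0.$$

This proves the first claim, and with it the monotonicity of $\Psi$. Halving a $2A$-admissible sequence gives an $A$-admissible one, so $\Psi(2A)\le2\Psi(A)$.

The sequences $\tau_k$ and $\psi_k^\circ$ are oppositely ordered. Chebyshev's sum inequality gives

$$\Psi(A)\le\frac{\sum_kw_k\tau_k}{\sum_kw_k}\sum_kw_k\psi_k^\circ\le\Lambda A.$$

Finally, $\tau_k\le k$ gives $\Lambda\le\frac1T\sum_t\mathbb EN_t=nb_{\rm avg}$. Suppose that $\tau_k^2\le\kappa k$, and let $\pi$ be the probability distribution with $\pi_k\propto k\nu_k$. Jensen's inequality gives

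$$\frac1\Lambda=\sum_k\frac{\pi_k}{\tau_k}\ge\Big(\kappa\sum_k\pi_kk\Big)^{-1/2}.$$

Here $\sum_k\pi_kk=\sum_t\mathbb EN_t^2/\sum_t\mathbb EN_t\le nV_b/b_{\rm avg}$, because $\mathbb EN_t^2\le n^2V_b$. □

### D.2. Proof of the Theorem

*Proof of (8).* Let $\theta$ minimize $F$ over $\mathcal X$. Given the schedule, $y_{i,t}$ is independent of the samples of round $t$. Convexity therefore gives

$$\mathbb E[F(y_{i,t})-F^*]\le\mathbb E\langle g_{i,t},y_{i,t}-\theta\rangle.$$

Put $\delta=\|x_{i,t+1}-y_{i,t}\|$. The Lipschitz property of $F$ and the bound $\|g_{i,t}\|_*\le L$ yield

$$\mathbb E[F(x_{i,t+1})-F^*]\le\mathbb E\big[2L\delta+\langle g_{i,t},x_{i,t+1}-\theta\rangle\big].$$

Apply (14) and use $2L\delta-\sigma\delta^2/(2\alpha_t)\le2L^2\alpha_t/\sigma$ to obtain

$$\mathbb E[F(x_{i,t+1})-F^*]\le\frac{2L^2\alpha_t}\sigma+\frac1{\alpha_t}\mathbb E\big[D_r(\theta,y_{i,t})-D_r(\theta,x_{i,t+1})\big]. \tag{22}$$

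By (C1) and double stochasticity, $\sum_iD_r(\theta,y_{i,t})\le\sum_iD_r(\theta,x_{i,t})$. Average (22) over $i$, sum over $t<T$, and apply (16) with $\phi_t=\frac1n\sum_i\mathbb ED_r(\theta,x_{i,t})$. The first round contributes at most $LD$, so

$$\frac1n\sum_{i,t}\mathbb E[F(x_{i,t})-F^*]\le LD+\frac{R^2}{\alpha_T}+\frac{2L^2}\sigma\sum_t\alpha_t.$$

The decision $x_{i,t}$ depends only on the samples and schedule of earlier rounds. The samples are independent of the whole schedule, so

$$\mathbb E[N_t(F(x_{i,t})-F^*)]\le\bar N\,\mathbb E[F(x_{i,t})-F^*].$$

Together with (5), this proves (8).

*Proof of (9).* Put $\psi_k=\Delta_k/(22Lk)$. We check that this sequence is $(\bar A_T+D)$-admissible.

Applying (21) to the losses gives $\mathbb E\min\hat f_{k+1}\ge\frac{k+1}k\mathbb E\min\hat f_k$. Hence $\psi_k$ is non-increasing, as observed by Mak et al. (1999). Lemma 1 gives $\psi_k\le D\tau_k/k$.

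For $t\ge2$, condition on the schedule and on the samples of rounds before $t$. By causality, this fixes $x_{t-1}^*$, while the $N_t$ samples of round $t$ remain i.i.d. Apply Lemma 1 with $c=x_{t-1}^*$, divide by $22L\tau_{N_t}$, and take expectations:

$$\mathbb E\big[N_t\psi_{N_t}/\tau_{N_t}\big]\le\mathbb E\|x_t^*-x_{t-1}^*\|.$$

For $t=1$, the left side is at most $D$. Summing over $t$ gives $\sum_kw_k\psi_k\le\bar A_T+D$. Since $\mathrm{Gap}_T=22L\sum_k\nu_kk\psi_k$, Lemma 11 proves (9).

*Proof of (10).* We run an auxiliary mirror descent on the gradient noise, a device of Nemirovski et al. (2009). Take $\theta$ and $g$ from (17) with $\mathcal B=\mathcal X$. Given the schedule, list all samples in order of their rounds. For the $s$-th sample, put $\xi_s=g(\omega_s)-\mathbb Eg$, and let $u_s$ be the selected minimizer of its round. Convexity and (17) give

$$\mathrm{Gap}_T=\mathbb E\sum_t\big(f_t(\theta)-f_t(x_t^*)\big)\le\mathbb E\sum_s\langle\xi_s,\theta-u_s\rangle.$$

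Let $z_1=\theta$, and obtain $z_{s+1}$ from $z_s$ by a mirror step with vector $\xi_s$ and step size $\eta$. Since $z_s$ depends only on earlier samples, $\langle\xi_s,\theta-z_s\rangle$ has mean zero given the schedule. We may thus replace $\theta$ by $z_s$ in the last sum.

By (C2), for every realization,

$$\sum_s\big(D_r(u_s,z_s)-D_r(u_s,z_{s+1})\big)\le R^2+M\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|.$$

Now use (15), $\|\xi_s\|_*\le2L$ and $\sum_t\mathbb EN_t\le\bar NT$ to get

$$\mathrm{Gap}_T\le\frac{R^2+M\bar A_T}\eta+\frac{2\eta L^2\bar NT}\sigma.$$

Minimizing over $\eta>0$ gives (10). □

## E. Proof of Lemma 4

Condition on the schedule. By induction on $t$, the counter of node $i$ at the start of round $t$ is $1+W_{i,t}$. The choice of which state to copy depends only on counters, so it is fixed by the schedule.

The same induction shows that this node's state is obtained by running single-machine mirror descent on a fixed list of $W_{i,t}$ distinct samples from earlier rounds. Indeed, copying a state copies such a list, and the local steps append new samples to it.

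Consequently, $x_{i,t}$ has the conditional law of $\frac1m\sum_{k\le m}z_k$, where $m=1+W_{i,t}$. Apply Jensen's inequality, multiply by $N_t/n$, take expectations, and sum over $i$ and $t$. This gives the inequality in the lemma. The equality follows by exchanging the two sums. □

## F. Proof of Theorem 5

Bound (9) does not depend on the algorithm, so by (5) it suffices to bound $\mathrm{Opt}_T$. Let $\theta$ minimize $F$, and put $e_k=\mathbb EF(z_k)-F^*$ and $\phi_k=\mathbb ED_r(\theta,z_k)$. Convexity and (15) give

$$\alpha_ke_k\le\phi_k-\phi_{k+1}+\frac{L^2\alpha_k^2}{2\sigma}. \tag{23}$$

(a) The step sizes satisfy $\sum_{k\le K}\alpha_k^2=2\sigma R^2/L^2$. Summing (23) gives $\sum_{k\le K}\alpha_ke_k\le2R^2$. Equivalently, $\sum_k\lambda_ke_k\le\sqrt{2/\sigma}\,LRQ$. Lemma 4 completes this part.

(b) Divide (23) by $\alpha_k$, sum, and apply (16):

$$\sum_{k\le m}e_k\le\frac{R^2}{\alpha_m}+\frac{L^2}{2\sigma}\sum_{k\le m}\alpha_k\le2LR\sqrt{m/\sigma}.$$

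Lemma 4 then gives $\mathrm{Opt}_T\le2LRQ'/\sqrt\sigma$.

The inequality $Q\le Q'$ follows from (13) and $\max\{m,m'\}\ge\sqrt{mm'}$. In the other direction, $\sum_{k\le m}k^{-1/2}\ge\sqrt m$ and the Cauchy–Schwarz inequality give

$$Q'\le\sum_{k=1}^K\frac{\lambda_k}{\sqrt k}\le Q\sqrt{1+\ln K}.$$

This proves (b). □

## G. Proof of Theorem 7 and Corollary 8

Center $\mathcal X$ at the origin. We give one construction for each term of the maximum.

### G.1. The Depth Term

We adapt the chain construction of Nemirovski (1994) and Woodworth et al. (2018), choosing the heights of its pieces from the weights $\mu_m$.

*The heights.* Let $\bar\lambda_m=\frac1m\sum_{k\le m}\lambda_k$ for $m\le K$. This sequence is positive and non-increasing, and $\sum_m\mu_m\bar\lambda_m=Q^2$. Hardy's inequality gives $\|\bar\lambda\|_2\le2Q$. After rescaling to norm $D/2$, its inner product with $\mu$ is therefore at least $DQ/4$. A small perturbation and renormalization give $\beta_1>\dots>\beta_K>0$ with

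$$\|\beta\|_2=D/2,\qquad\sum_m\mu_m\beta_m\ge DQ/5. \tag{24}$$

Set $\beta_{K+1}=0$ and $\delta=\frac13\min_{k\le K}(\beta_k-\beta_{k+1})$.

*The instance.* Let $H$ be an integer with $H\ge KnT(b_{\max}+1)D^2/\delta^2$, and let $d\ge KH$. Choose $K$ disjoint groups of $H$ coordinates. Independently for each $k$, let $v_k$ be a uniformly random coordinate vector from group $k$. Define

$$\Phi_m(x)=L\max\Big\{0,\ \max_{k\le m}\big(\beta_k-\langle v_k,x\rangle\big)\Big\}.$$

A query to $\Phi_m$ returns the subgradient $0$ if the value is zero. Otherwise it returns $-Lv_k$ for the smallest maximizing index $k$.

Let every sample have loss $\Phi_K$. This function vanishes exactly when $\langle v_k,x\rangle\ge\beta_k$ for all $k$. By (24), the only such point in $\mathcal X$ is $\sum_k\beta_kv_k$. Thus $F^*=0$, the minimizers are unique, and $\bar A_T=0$.

Call $x$ *$m$-blind* if $|\langle v_k,x\rangle|\le\delta$ for all $k\ge m$. At such a point, piece $m$ is positive and strictly exceeds all later pieces. Hence $\Phi_K$ and $\Phi_m$ return the same answer, and $\Phi_K(x)\ge L\beta_m/2$.

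*The information available.* Fix the schedule and the algorithm's random bits. Give the decision $x_{i,t}$ the level $1+W_{i,t}$. Give a query in stage $s$ of node $i$ in round $t$ the level $s+\max_{j\in\mathcal N_{i,t}}W_{j,t}$. By (12) and induction, a point of level $m$ depends only on answers to queries of level below $m$. All decisions have level at most $K$ almost surely, so we ignore points of higher level.

Consider a simulated run in which each query of level $m$ is answered using $\Phi_m$. In this run, a point $x$ of level $m$ is a function of $v_1,\dots,v_{m-1}$. For $k\ge m$, Markov's inequality gives

$$\mathbb P\big(|\langle v_k,x\rangle|>\delta\big)\le\frac{D^2}{4H\delta^2}.$$

There are at most $nT(b_{\max}+1)$ queries and decisions. By a union bound, with probability at least $3/4$, each of them is blind at its own level. On that event, induction on the level shows that the true run coincides with the simulated run.

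Averaging over the vectors $v_k$, the random bits and the schedule gives

$$\mathbb E[\mathrm{Reg}_T^d]\ge\frac34\cdot\frac L2\sum_m\mu_m\beta_m\ge\frac{3LDQ}{40}\ge\frac{LDQ}{16}.$$

Some fixed choice of $v_1,\dots,v_K$ attains at least this average.

### G.2. The Path-Length Term

Let $\bar k=nb_{\max}$, $d\ge\bar k^2$ and $h=h_A/2$. Let $\omega$ be uniform on the $2d$ signed coordinate vectors, and define

$$f(x,\omega)=\frac L2\Big(|\langle\omega,x\rangle-h|+\frac{\|x\|^2}{D\bar k}\Big).$$

This loss is $L$-Lipschitz on $\mathcal X$. It is strictly convex, so all minimizers are unique. Since $\mathbb E\omega=0$, Jensen's inequality gives $F^*=F(0)=Lh/2$.

*The path length.* Given a point of $\mathcal X$, clip its coordinates to $[-h,h]$ and set those not sampled in round $t$ to zero. This increases neither its norm nor $f_t$. By uniqueness, $x_t^*$ is unchanged by the operation. Hence $\|x_t^*\|\le\min\{h\sqrt{N_t},D/2\}$, and

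$$\bar A_T\le2\sum_t\mathbb E\|x_t^*\|\le\sum_t\mathbb E\min\{h_A\sqrt{N_t},D\}\le A.$$

*The gap.* For $k\le\bar k$, the $k$ samples lie on distinct axes with probability at least $1-k^2/(2d)\ge1/2$. On that event, put $\ell=\min\{h,D/(2\sqrt k)\}$ and $x=\ell\sum_s\omega_s\in\mathcal X$. Since $k\ell/(D\bar k)\le1/2$,

$$\hat f_k(x)=\frac{Lk}2\Big(h-\ell+\frac{k\ell^2}{D\bar k}\Big)\le kF^*-\frac{Lk\ell}4.$$

In every case, $\min\hat f_k\le\hat f_k(0)=kF^*$. Therefore

$$\Delta_k\ge\frac{Lk\ell}8=\frac L{16}\min\{h_Ak,D\sqrt k\}.$$

Summing over rounds gives $\mathrm{Gap}_T\ge L\Psi(A)/16$. By (5), this completes the proof of Theorem 7. □

### G.3. Proof of the Corollary

The lower bound follows from Theorem 7. In Euclidean space, Theorem 5(a) gives

$$\mathcal R^*(A)\le LDQ+22L\Psi(A+D).$$

If $A\ge D$, Lemma 11 gives $\Psi(A+D)\le2\Psi(A)$, which proves the upper bound.

Now let $A<D$, let the schedule be deterministic, and put $S=\sum_tN_t$. Then $\Lambda=S/\sum_t\sqrt{N_t}\le\sqrt S$. Also $\sum_m\mu_m=S$ and $K\le1+\sum_{t<T}N_t\le S$, so (13) gives $Q\ge\sqrt S$. Hence $\Psi(A+D)\le2D\Lambda\le2DQ$, and $\mathcal R^*(A)\le45LDQ$. □

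## H. Proof of Theorem 9

Center $\mathcal X$ at the origin.

(a) Let $g_1,\dots,g_N$ attain the maximum defining $\tau_N$. Draw $\omega$ by choosing an index $j$ uniformly and multiplying $g_j$ by a uniform sign. With $a=A/(2T)\le D/2$, define the convex $L$-Lipschitz loss

$$f(x,\omega)=\frac L3\Big(\langle\omega,x\rangle+2(\|x\|-a)_+\Big).$$

If $\|x\|>a$, replacing $x$ by $ax/\|x\|$ strictly lowers every loss. All minimizers thus have norm at most $a$, and $\bar A_T\le2aT=A$. Moreover, $F^*=0$ and

$$\Delta_N=\frac{La}3\,\mathbb E\Big\|\sum_{s=1}^N\omega_s\Big\|_*.$$

Write $\sum_s\omega_s=\sum_jY_jg_j$, where $Y_j$ is the sum of the signs of the samples with index $j$. The vector $(Y_j)$ has the same law as $(\varepsilon_j|Y_j|)$ for independent uniform signs $\varepsilon_j$. Index $j$ is drawn exactly once with probability $(1-1/N)^{N-1}\ge1/e$, so the common mean $\mathbb E|Y_j|$ is at least $1/e$. Jensen's inequality and the Khinchin–Kahane inequality give

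$$\mathbb E\Big\|\sum_s\omega_s\Big\|_*\ge\frac1e\,\mathbb E\Big\|\sum_j\varepsilon_jg_j\Big\|_*\ge\frac{\tau_N}{\sqrt2\,e}.$$

Thus $\mathrm{Gap}_T=T\Delta_N\ge L\tau_NA/(6\sqrt2\,e)\ge L\tau_NA/24$.

(b) Let $\omega$ be uniform on the signed coordinate vectors. Put $h=D/(2\sqrt{kN})$ and $f(x,\omega)=L|\langle\omega,x\rangle-h|$. Then $F^*=Lh$ and $f_t(0)=NF^*$.

With probability at least $1-(NT)^2/(2d)\ge1-1/(2T)$, all $NT$ samples lie on distinct axes. On this event, divide the rounds into blocks of length $k$. For each block, $h$ times the sum of its $kN$ samples has norm $D/2$ and makes every loss in the block zero. Select this point as $x_t^*$ throughout the block. Off the event, use any measurable selection. Then

$$\bar A_T\le D\Big(\frac Tk-1\Big)+\frac{DT}{2T}\le A.$$

Each round has minimum cost zero with probability at least $1/2$, and minimum cost at most $NF^*$ always. Hence

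$$\mathrm{Gap}_T\ge\frac{TNLh}2=\frac L4\sqrt{NTDA}.$$

This proves (b). □
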